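# Differential Identifiability by the Pigeonhole Principle

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Lee and Clifton showed how much Laplace noise keeps an adversary's confidence in any individual's membership at or below $\rho$. Their adversary knows all records but one and regards the $m$ candidates for the last record as equally likely, with $1/m<\rho<1$. We reprove their theorem, with the same noise scale, by comparing two candidates chosen by the pigeonhole principle. The proof does not compute the posterior's normalizing sum or solve an inequality for the scale. It streamlines known ideas, and its advantage over the shortest earlier arguments is small.

## Categories and Subject Descriptors

K.4.1 [**Public Policy Issues**]: Privacy

## General Terms

Security, Theory

## Keywords

Differential Identifiability; Laplace Mechanism; Pigeonhole Principle

## 1. INTRODUCTION

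A person whose data is used in a study may ask how sure an observer can become that they took part. *Differential identifiability*, due to Lee and Clifton [6], requires the answer to be at most a chosen probability $\rho$. Their main theorem concerns an observer who lacks one record and has $m$ equally likely candidates for it. If replacing a record moves the query answer by at most $S>0$, and $1/m<\rho<1$, then Laplace noise of scale

$$\lambda=\frac{S}{\ln K},\qquad K=\frac{(m-1)\rho}{1-\rho} \tag{1}$$

meets the requirement.

In the original proof, $K$ emerges at the end of a calculation. We start from its meaning: $K$ is the ratio of $\rho$ to an equal share of the remainder, $(1-\rho)/(m-1)$. A candidate whose probability exceeds $\rho$ must therefore be more than $K$ times as probable as some other candidate. The noise in (1) does not allow this.

Section 4.1 gives the full proof in a paragraph. Section 4.2 covers unequal priors whose largest value is below $\rho$. Section 4.3 shows that the one fact we use about the noise is also necessary, if the guarantee is to hold for all queries of the given range.

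## 2. RELATED WORK

Lee and Clifton [6] expand the posterior by Bayes' rule and bound each term of the denominator. They obtain the bound $1/(1+(m-1)e^{-S/\lambda})$ and solve for $\lambda$. Their derivation is longer than it needs to be. In the notation of Section 3 it compresses to

$$\frac1{\Gamma(i)}=\sum_{j}e^{(\|R-f(\omega_i)\|-\|R-f(\omega_j)\|)/\lambda}\ \ge\ 1+(m-1)e^{-S/\lambda}=\frac1\rho, \tag{2}$$

and this is the fair version to compare against. The use of the triangle inequality to bound a ratio of Laplace densities is due to Dwork, McSherry, Nissim and Smith [2].

The argument closest to ours is the *amplification* bound of Evfimievski, Gehrke and Srikant [3]. If likelihood ratios are at most $\gamma$, a property with prior at most $\rho_1$ cannot reach posterior $\rho_2$ when $\gamma<\rho_2(1-\rho_1)/(\rho_1(1-\rho_2))$. They argue by contradiction, bounding the posterior masses of the property and its complement through two extreme inputs and then dividing. Reducing a breach to two inputs is their idea, and our Proposition 1 is essentially an instance of their result.

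Li et al. [7] place differential identifiability within a general theory of membership privacy. Wang, Ying and Zhang [10] study pairwise posterior ratios and relate them to differential privacy. Other posterior bounds are given by Bernau et al. [1] for two candidate databases, by Saeidian et al. [8] for local privacy, and by Sørensen et al. [9] for approximate privacy.

Our proof differs from (2) and from [3] in that it never writes or estimates a sum of likelihoods. The prior enters only through the fact that it is uniform, and the normalization only through the fact that probabilities add to one. No rearrangement is needed at the end. This is the sense in which the proof is simpler. It is not a new method, and it does not use fewer symbols than (2). None of the results above is used in our proofs.

## 3. PRELIMINARIES

We work in the model of [6].

### 3.1 Notation

Let $U$ be a finite universe with one entry for each individual. A database $D$ is an $n$-element subset of $U$, where $1\le n<|U|$. A query $f$ maps databases to $\mathbb R^d$, which carries a norm $\|\cdot\|$.

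The Laplace mechanism releases $R=f(D)+Y$. The noise $Y$ is independent of $D$ and has density proportional to $e^{-\|y\|/\lambda}$. For $d=1$ this is ordinary Laplace noise, and for the $\ell_1$ norm it is independent Laplace noise in each coordinate. Other norms give the noise of Hardt and Talwar [5].

### 3.2 Adversary Model

The adversary knows $U$, the mechanism, and a set $D'\subset D$ of $n-1$ entries. The databases consistent with this knowledge are the *possible worlds*

$$\Psi=\{\omega_i=D'\cup\{i\} : i\in U-D'\},\qquad m=|\Psi|=|U|-n+1\ge2 .$$

As in [6], the prior on $\Psi$ is uniform. Only Section 4.2 departs from this.

### 3.3 Sensitive Range

DEFINITION 1 (SENSITIVE RANGE). *The sensitive range $\mathcal S(f)$ is the maximum of $\|f(\omega)-f(\omega')\|$ over all choices of $D'$ and all $\omega,\omega'\in\Psi$.*

### 3.4 Disclosure Risk

An individual $i\notin D'$ belongs to exactly one possible world, $\omega_i$. The adversary's confidence that $i$ is in the database is therefore the posterior

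$$\Gamma(i)=\Pr[D=\omega_i\mid R,D'].$$

For noise with positive continuous density $g$, Bayes' rule defines this at every response $R$. The posterior of a world $\omega$ is proportional to its prior times $g(R-f(\omega))$.

## 4. DIFFERENTIAL IDENTIFIABILITY

DEFINITION 2 ($\rho$-DIFFERENTIAL IDENTIFIABILITY [6]). *A mechanism is $\rho$-differentially identifiable if $\Gamma(i)\le\rho$ for every $D'$, every $i\in U-D'$ and every response $R$.*

### 4.1 Calibrating the Noise

Let $1/m<\rho<1$ and $S=\mathcal S(f)>0$, and take $K$ and $\lambda$ from (1). Then $K>1$. Fix $D'$ and $R$. Since $e^{1/\lambda}=K^{1/S}$, the posterior of a world $\omega$ is proportional to

$$K^{-\|R-f(\omega)\|/S}.$$

Suppose some world $\omega$ has posterior above $\rho$. The other $m-1$ worlds share less than $1-\rho$, so one of them, $\omega'$, has posterior below $(1-\rho)/(m-1)$. Thus $\omega$ is more than $K$ times as probable as $\omega'$, which means that

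$$\|R-f(\omega')\|>\|R-f(\omega)\|+S. \tag{3}$$

This violates the triangle inequality, because $\|f(\omega)-f(\omega')\|\le S$. ∎

We have proved the main theorem of [6].

THEOREM 1 (LEE AND CLIFTON). *Let the $m$ possible worlds be equally likely, let $1/m<\rho<1$, and let $\mathcal S(f)>0$. Then the Laplace mechanism with*

$$\lambda=\frac{\mathcal S(f)}{\ln\frac{(m-1)\rho}{1-\rho}}$$

*is $\rho$-differentially identifiable.*

The conditions on $\rho$ and $\mathcal S(f)$ say exactly that the formula gives a positive finite scale. The remaining cases are immediate:

- For $\rho=1$ there is nothing to prove.
- For $\rho<1/m$ no mechanism works, since the $m$ posteriors add to one.
- For $\rho=1/m$ (read as infinite noise, that is, no release), or for $\mathcal S(f)=0$, the adversary learns nothing and every posterior is $1/m$.

The proof uses $S$ only as an upper bound on distances, so it also covers every larger $\lambda$.

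### 4.2 Unequal Priors

Lee and Clifton remark that for an unequal prior, $m$ may be replaced by the reciprocal of the largest prior probability. The same comparison proves this.

PROPOSITION 1. *Suppose that, for every $D'$, each possible world has prior at most $p$, where $0<p<\rho<1$. Let $S=\mathcal S(f)>0$. Then the Laplace mechanism given by (1), with $1/p$ in place of $m$, is $\rho$-differentially identifiable.*

PROOF. The constant $K$ is now the ratio of $\rho/p$ to $(1-\rho)/(1-p)$, and it exceeds $1$. Discard worlds of prior zero. Call the posterior of a world divided by its prior its *gain*. The gain of $\omega$ is proportional to $K^{-\|R-f(\omega)\|/S}$.

If $\omega$ has posterior above $\rho$, its gain exceeds $\rho/p$. The other worlds have total prior at least $1-p$ and total posterior below $1-\rho$, so one of them, $\omega'$, has gain below $(1-\rho)/(1-p)$. The ratio of the two gains exceeds $K$. This gives (3) and the same contradiction. ∎

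### 4.3 Tightness

The proof of Theorem 1 uses one property of the noise: moving a distance of at most $S$ changes its density by a factor of at most $K$. This is the familiar condition for additive noise to be $(\ln K)$-differentially private [2, 4]. It cannot be weakened.

THEOREM 2. *Let the $m$ possible worlds be equally likely, let $1/m<\rho<1$ and $S>0$, and let $K$ be as in (1). Adding noise with a positive continuous density $g$ is $\rho$-differentially identifiable for all queries with $\mathcal S(f)\le S$ if and only if*

$$g(y)\le K\,g(y')\quad\text{whenever }\|y-y'\|\le S. \tag{4}$$

PROOF. If some posterior exceeds $\rho$, the pigeonhole step of Section 4.1 gives worlds $\omega,\omega'$ with $g(R-f(\omega))>K\,g(R-f(\omega'))$. The two arguments of $g$ are within distance $S$, so (4) fails.

Conversely, assume the guarantee and let $\|y-y'\|\le S$. Fix $D'$ and $i\notin D'$. Define $f(X)=y'-y$ if $i\in X$, and $f(X)=0$ otherwise, so that $\mathcal S(f)\le S$. At the response $R=y'$,

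$$\Gamma(i)=\frac{g(y)}{g(y)+(m-1)g(y')}.$$

The inequality $\Gamma(i)\le\rho$ is equivalent to $g(y)\le Kg(y')$. ∎

For Laplace noise, take $y=0$ and $\|y'\|=S$. The query just constructed then has $\mathcal S(f)=S$, and (4) reads $e^{S/\lambda}\le K$. So for every $m\ge2$, no scale smaller than that of Theorem 1 works for all queries of range $S$. This includes the tightness theorem of [6], whose proof uses $m=2$.

## 5. EXAMPLE

Let $U=\{1,2,3,4,5\}$, $n=2$ and $\rho=1/2$. Then $m=4$ and $K=3$. The sum query has $S=4$, so $\lambda=4/\ln3$.

A posterior above $1/2$ would push some other world below $1/6$. Their ratio would exceed $3$, which requires two answers more than $4$ apart. No such pair exists.

Table 1 gives the posteriors for $D'=\{3\}$ and $R=4$. It also shows a second query with the same range, which returns $4$ if individual $1$ is present and $0$ otherwise. That query attains the bound, with the remaining probability divided equally.

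**Table 1: Posteriors for $D'=\{3\}$ and $R=4$**

| World | Sum | Posterior | Second query | Posterior |
|---|---|---|---|---|
| $\{1,3\}$ | 4 | 0.395 | 4 | 1/2 |
| $\{2,3\}$ | 5 | 0.300 | 0 | 1/6 |
| $\{3,4\}$ | 7 | 0.173 | 0 | 1/6 |
| $\{3,5\}$ | 8 | 0.132 | 0 | 1/6 |

## 6. CONCLUSION

Lee and Clifton's theorem follows from one use of the pigeonhole principle and one use of the triangle inequality. Among $m$ equally likely worlds, a posterior above $\rho$ forces a ratio above $K$ between two of them, and their noise scale rules out every such ratio. Theorem 2 shows that this ratio bound is equivalent to the guarantee over all queries of the given range, so any proof must yield it. It does not show that a still shorter proof is impossible.
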